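\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Regret of Projection-Free Online Learning\\ on Strongly Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Online Convex Optimization on a $\mu$-strongly convex set of diameter at most $D$ that is accessed through a Linear Optimization Oracle. Let $\kappa=1/(\mu D)$. For $L$-Lipschitz losses, Mhammedi (2022) obtained $O(LD\sqrt{\kappa T\ln T})$ regret with two Oracle calls per round. We determine, up to absolute constants, the best dimension-free regret of a deterministic learner for every $\kappa$ and every budget of $Q\le 2T$ calls. It is
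\[
LD\Big(\sqrt T+T\min\big\{\kappa Q^{-3/4},\ \kappa^{2/3}Q^{-2/3},\ \kappa^{1/4}Q^{-1/2},\ Q^{-1/4}\big\}\Big),
\]
and it is attained with at most one call per round. In particular, whenever $\kappa\le T^{1/4}$, one call per round gives the $O(LD\sqrt T)$ regret of projected gradient descent, with no logarithm and no dependence on the curvature. On any fixed strongly convex set, $O(\sqrt T\ln T)$ calls \emph{in total} suffice for this regret.
\end{abstract}

\section{Introduction}
This paper asks how much regret a learner must pay for replacing projections by linear optimization when the feasible set is curved. In Online Convex Optimization (OCO), the learner picks points $x_1,\dots,x_T$ in a convex set $\C\subset\R^d$, and after each choice an adversary reveals a convex loss $f_t$. The regret is $\sum_t f_t(x_t)-\min_{u\in\C}\sum_t f_t(u)$. For $L$-Lipschitz losses and diameter $D$, Online Gradient Descent has the optimal regret $O(LD\sqrt T)$ \cite{Zin03,ABRT08}, but it needs projections onto $\C$.

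Online Frank--Wolfe \cite{HK12} needs only one call per round to a Linear Optimization Oracle (LOO), and has regret $O(LDT^{3/4})$. For general sets in high dimension this is now known to be optimal \cite{Agg26,WGKT26,Sin26}. Curvature helps. If $\C$ is $\mu$-strongly convex and $\kappa=1/(\mu D)$, the main theorem of Mhammedi \cite{Mha22} gives regret $O(LD\sqrt{\kappa T\ln T})$ with two calls per round. That theorem leaves open whether the logarithm, the factor $\sqrt\kappa$, or the linear number of calls is needed. We show that none of them is.

\paragraph{Contributions.}
We give a deterministic algorithm (Theorem~\ref{thm:upper}) and a lower bound (Theorem~\ref{thm:lower}) that, together with Online Frank--Wolfe, establish the formula in the abstract. With one or two calls per round, the minimax regret of deterministic learners is of order $LD$ times
\begin{equation}\label{eq:regimes}
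\begin{cases}
\sqrt T & \text{if } \kappa\le T^{1/4},\\
\kappa^{2/3}T^{1/3} & \text{if } T^{1/4}\le\kappa\le T^{2/5},\\
\kappa^{1/4}\sqrt T & \text{if } T^{2/5}\le\kappa\le T,\\
T^{3/4} & \text{if } \kappa\ge T.
\end{cases}
\end{equation}
The best earlier bound that we know of is $\min\{\sqrt{\kappa T\ln T},T^{3/4}\}$. At $\kappa=T^{1/4}$ we lower the exponent of $T$ from $5/8$ to $1/2$, and at $\kappa=\sqrt T$ from $3/4$ to $5/8$.

The optimal $O(LD\sqrt T)$ regret also needs far fewer than $T$ calls. For $\kappa\le T^{1/4}$, order $\kappa^{4/3}T^{2/3}$ calls are necessary and sufficient over all sets of diameter at most $D$. If $D$ is the exact diameter, $O(\kappa^3\sqrt T\ln T)$ calls suffice.

\paragraph{Related Works.}
Before \cite{Mha22}, the best rate on strongly convex sets was $O(T^{2/3})$ \cite{WZ21}. Follow-The-Leader has logarithmic regret on such sets if the sum of the gradients grows linearly \cite{HLGS16,Mol20}, which we do not assume. For general sets, Aggarwal \cite{Agg26} and Weibel, Gaillard, Koolen and Taylor \cite{WGKT26} found the sharp trade-off between calls and regret, including for randomized learners, and Sinha \cite{Sin26} proved the deterministic lower bound. Offline, Grimmer and Liu \cite{GL26} and Pokutta \cite{Pok26} established the optimal $T^{-4}$ rate for smooth, strongly convex objectives on strongly convex sets. Table~\ref{tab} compares the online results.

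Several of our ingredients are borrowed. Scaling the leader toward a center, so that its instability at small gradient sums does no harm, is the idea of \cite{Mha22}. We implement it with the squared-gauge regularizer, which Abernethy, Lai, Levy and Wang \cite{ALLW18} showed to need only an LOO. Computing projections by accelerating the dual problem, and obtaining an inscribed ball from two calls, appear in \cite{Pok26} (see also \cite{GL26}). Spreading a computation over a block of rounds follows \cite{GK22}. The profit available from a ball around the current point drives online learning with hints \cite{DFHJ17}, although our learner receives no hints. The new step is to make this profit a coordinate of the potential, where it controls both the smoothness and the block length.

Our lower bound uses a resisting Oracle \cite{NY83}, a chain of noisy points related to that of \cite{WGKT26}, and feasibility on all consistent sets as in \cite{Agg26,Sin26}. The new step there is to keep the chain hidden inside a set whose curvature is as large as the upper bound permits.

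\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\hline
Feasible set & LOO calls & Regret$/(LD)$ & Reference\\
\hline
General & 1 per round & $\Theta(T^{3/4})$ & \cite{HK12,Agg26,WGKT26,Sin26}\\
Strongly convex & 1 per round & $O_\kappa(T^{2/3})$ & \cite{WZ21}\\
Strongly convex & 2 per round & $O(\sqrt{\kappa T\ln T})$ & \cite{Mha22}\\
Strongly convex & 1 per round & order \eqref{eq:regimes}, tight & Thms.~\ref{thm:upper}, \ref{thm:lower}\\
Strongly convex, $\kappa\le T^{1/4}$ & $\kappa^{4/3}T^{2/3}$ in total & $\Theta(\sqrt T)$ & Thms.~\ref{thm:upper}, \ref{thm:lower}\\
Same, exact diameter $D$ & $\kappa^3\sqrt T\ln T$ in total & $O(\sqrt T)$ & Thm.~\ref{thm:upper}\\
\hline
\end{tabular}
\caption{Dimension-free bounds for convex Lipschitz losses, with $\kappa=1/(\mu D)$.}\label{tab}
\end{table}

\paragraph{Outline.}
\S\ref{sec:prelim} fixes the model, and \S\ref{sec:blocks} introduces a potential and a solver for its gradient. \S\ref{sec:alg} presents the algorithm and \S\ref{sec:lower} the lower bound. \S\ref{sec:disc} discusses the limits of the results. Full proofs are in Appendix~\ref{app}.

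\section{Notation and Definitions}\label{sec:prelim}
Norms are Euclidean, $\B(c,r)$ is a closed ball, and $\B(r)=\B(0,r)$. We write $\hat y=y/\|y\|$ and $a_+=\max\{a,0\}$, the latter coordinatewise for vectors, and $\ln_+a=(\ln a)_+$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. We measure curvature by the radius $\rho=1/\mu$.

\begin{definition}\label{def}
A compact convex set $\K$ is \emph{$\rho$-convex}, or $(1/\rho)$-strongly convex, if for all $x,y\in\K$ and $\theta\in[0,1]$ it contains
$\B\big(\theta x+(1-\theta)y,\ \theta(1-\theta)\|x-y\|^2/(2\rho)\big)$.
\end{definition}

Intersections of $\rho$-convex sets are $\rho$-convex. A ball of radius at most $\rho$ is $\rho$-convex, and it is an intersection of balls of radius $\rho$. Let $\sigma_\K(y)=\max_{u\in\K}\ip yu$. Given $y\ne0$, the LOO returns a maximizer $v(y)$. The next lemma is classical \cite{Via82}.

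\begin{lemma}\label{lem:geom}
If $\K$ is $\rho$-convex and $y,y'\neq0$, then $v(y)=\nabla\sigma_\K(y)$ is unique, $\K\subseteq\B(v(y)-\rho\hat y,\rho)$, and $\|v(y)-v(y')\|\le\rho\|\hat y-\hat y'\|$.
\end{lemma}

A set $\C$ is \emph{admissible} if it is $\rho$-convex, contains the origin, and has diameter in $(0,D]$. By Lemma~\ref{lem:geom} we may assume $D\le2\rho$, so that $\kappa=\rho/D\ge1/2$. A \emph{learner} knows $d,T,Q,L,D,\rho$, learns about $\C$ only through at most $Q$ LOO calls, and must play in $\C$ for every admissible set and every loss sequence. After playing $x_t$ it observes a \emph{gain vector} $g_t\in-\partial f_t(x_t)$ with $\|g_t\|\le L$. We work with
\[
\Reg_T=\max_{u\in\C}\sum_{t=1}^T\ip{g_t}{u-x_t},
\]
which bounds the regret and equals it for linear losses. Our upper bounds hold for every sequence $(g_t)$, so the adversary may be adaptive.

\section{Building Blocks: A Lifted Potential and Its Solver}\label{sec:blocks}
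In this section the set and the gains are normalized:
\begin{equation}\label{eq:norm}
\K\text{ is $\chi$-convex with }\chi\ge1,\qquad \B(r)\subseteq\K\subseteq\B(1)\text{ for }r=\tfrac1{12\chi},\qquad \|g_t\|\le1 .
\end{equation}
Let $\widehat\K=\{(x,s):0\le s\le1,\ x\in(1-s)\K\}$. This is a convex subset of the unit ball of $\R^{d+1}$. A point $(x,s)\in\widehat\K$ certifies that $\B(x,rs)\subseteq\K$.

\paragraph{The potential.}
Fix $A>0$ and let $\psi(a)=(16A^2+a_+^2)^{1/2}$. For $(y,a)$ and $W$ in $\R^d\times\R$, define
\begin{align}
\phi(y,a)&=\max_{0\le\theta\le1}\Big\{\theta\sigma_\K(y)+\tfrac12(1-\theta^2)\psi(a)\Big\},\notag\\
\Phi(W)&=\min_{p\in\R^{d+1}}\Big\{\phi(W-Ap)+\tfrac A2\|p\|^2\Big\}.\label{eq:Phi}
\end{align}
Thus $\Phi$ is a Moreau envelope of $\phi$. Both functions become smoother as $a$ grows. To quantify this, set
\[
\beta(a)=\frac{12\chi}{\psi(a)},\qquad \lambda(a)=\min\Big\{\frac1A,\beta(a)\Big\},\qquad m(a)=\max\big\{1,8\sqrt{A\beta(a)}\big\}.
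\]

\begin{lemma}\label{lem:pot}
The functions $\phi$ and $\Phi$ are convex and differentiable. For every $W=(G,a)$:
\begin{enumerate}
\item[(i)] $\nabla\phi(W)$ lies in $\widehat\K$ and can be computed with at most one LOO call.
\item[(ii)] $\nabla\Phi(W)$ is the minimizer in \eqref{eq:Phi}, and $\Phi(W)\ge\sigma_\K(G)-A/2$. Also $\Phi(0)\le2A$ and $\nabla\Phi(0)=0$.
\item[(iii)] $\nabla\phi$ is $\beta(a)$-Lipschitz on $\B(W,2A)$, and $\nabla\Phi$ is $\lambda(a)$-Lipschitz on $\B(W,A)$.
\end{enumerate}
\end{lemma}

\paragraph{The solver.}
We approximate $\nabla\Phi(W)$ by the accelerated scheme of \cite{AT06,Tse08}. Given $W=(G,a)$ and $p\in\widehat\K$, the routine $\mathsf{Solve}(W,p)$ sets $\Lambda=A\beta(a)$, $n=\lfloor m(a)\rfloor$ and $w_0=z_0=p$. For $i=1,\dots,n$, with $\alpha_i=2/(i+1)$, it computes
\begin{gather*}
y_i=(1-\alpha_i)w_{i-1}+\alpha_iz_{i-1},\qquad
z_i=\frac{\nabla\phi(W-Ay_i)+\Lambda\alpha_iz_{i-1}}{1+\Lambda\alpha_i},\\
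w_i=(1-\alpha_i)w_{i-1}+\alpha_iz_i .
\end{gather*}
It returns $w_n$. Each step uses at most one LOO call.

\begin{lemma}\label{lem:solve}
The output $p'$ of $\mathsf{Solve}(W,p)$ lies in $\widehat\K$ and satisfies $\|p'-\nabla\Phi(W)\|\le\frac14\|p-\nabla\Phi(W)\|$.
\end{lemma}

\section{An Optimal Algorithm for Strongly Convex Sets}\label{sec:alg}

\paragraph{Warmup: a known inscribed ball.}
Suppose that a learner updates only at the end of each block of rounds. If the gains in a block sum to $P$, the delay costs an amount proportional to $\|P\|^2$. This is harmless when $\|P\|^2$ is comparable to $\sum_t\|g_t\|^2$. When it is much larger, the gains in the block are positively correlated. A strategy that follows their running sum inside $\B(r)$ then earns a profit proportional to $\|P\|^2-\sum_t\|g_t\|^2$, and it needs no Oracle calls.

Algorithm~\ref{alg:base} records this profit in the coordinate $a$. An adversary who exploits the delay therefore raises $a$, which makes the potential smoother and the later blocks shorter. Time is divided into \emph{periods} of $h$ rounds, with one solver step per period. With $q=T/h$, the algorithm is tuned by
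\[
U(\chi)=h\min\Big\{\chi^{1/4}q^{1/2},\ \ \chi^{2/3}q^{1/3},\ \ \chi^2\big(1+\ln_+(q/\chi^4)\big)\Big\}.
\]

\begin{algorithm}[ht]
\caption{Base learner for the setting \eqref{eq:norm}}\label{alg:base}
\begin{algorithmic}[1]
\REQUIRE $\chi$, horizon $T$, period length $h$. If $T/h<\sqrt\chi$, play $0$ in every round instead.
\STATE Set $A=28(\sqrt T+U(\chi))$ and $W_1=p_1=0\in\R^{d+1}$.
\FOR{blocks $k=1,2,\dots$}
\STATE Write $W_k=(G_k,a_k)$ and $p_k=(\bar x_k,s_k)$. Set $b_k=h\,m(a_k)$, $P=0$, $\delta=0$.
\FOR{each of the next $h\lfloor m(a_k)\rfloor$ rounds $t$}
\STATE Play $x_t=\bar x_k+s_k\,rP/b_k$ and observe $g_t$.
\STATE Set $\delta\leftarrow\delta+r\ip{g_t}{P}/b_k$, and then $P\leftarrow P+g_t$.
\STATE If $t$ is the first round of a period, perform one step of $\mathsf{Solve}(W_k,p_k)$.
\ENDFOR
\STATE Let $p_{k+1}$ be the output of the solver, and set $W_{k+1}=W_k+(P,\delta)$.
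\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:base}
Under \eqref{eq:norm}, Algorithm~\ref{alg:base} plays in $\K$. For every $T'\le T$, its regret against $\K$ satisfies $\Reg_{T'}\lesssim\sqrt T+U(\chi)$.
\end{proposition}

\paragraph{Discovering the scale of the set.}
No inscribed ball is given in our model, but two points of $\C$ at distance $\ell$ certify one of radius $\ell^2/(8\rho)$. Algorithm~\ref{alg:main} runs the base learner on the part of $\C$ near two such points. It restarts when the Oracle returns a point farther away.

\begin{algorithm}[ht]
\caption{Projection-free OCO with a budget of $Q$ calls}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\rho,L,T,Q$.
\STATE In rounds $1$ and $2$, play $0$ and obtain $o=v(-e)$ and $w=v(e)$, for a fixed unit vector $e$.
\STATE Divide the remaining rounds into periods of length $h=\lceil4T/Q\rceil$.
\FOR{epochs $j=1,2,\dots$}
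\STATE Set $\ell_j=\|w-o\|$, $c_j=(o+w)/2$ and $\C_j=\C\cap\B(c_j,3\ell_j)$.
\STATE Start Algorithm~\ref{alg:base} on $\K=(\C_j-c_j)/(3\ell_j)$ with parameters $(2\rho/\ell_j,T,h)$ and gains $g_t/L$. Map its plays back to $\C_j$, and answer its queries by the rescaled LOO of $\C$.
\STATE At the end of each period, also query the sum of all gains of this epoch, if it is nonzero.
\STATE As soon as any LOO answer lies outside $\B(c_j,3\ell_j)$, store it as $w$, play $0$ without further calls until the period ends, and end the epoch.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $8\le Q\le2T$. On every admissible set, Algorithm~\ref{alg:main} plays feasible points, makes at most one LOO call per round and at most $Q$ in total, and guarantees
\begin{equation}\label{eq:upper}
\Reg_T\lesssim LD\Big(\sqrt T+T\min\big\{\kappa Q^{-3/4},\ \kappa^{2/3}Q^{-2/3},\ \kappa^{1/4}Q^{-1/2}\big\}\Big).
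\end{equation}
If $D$ is the exact diameter of $\C$, it also guarantees
\begin{equation}\label{eq:fixed}
\Reg_T\lesssim LD\big(\sqrt T+\kappa^3\,T\ln(Q)/Q\big).
\end{equation}
\end{theorem}

\paragraph{Parameter Tuning and Oracle Complexity.}
Taking $Q=T$ gives the first three cases of \eqref{eq:regimes}. For $\kappa\le T^{1/4}$, taking $Q$ of order $\kappa^{4/3}T^{2/3}$ gives regret $O(LD\sqrt T)$. When $D$ is the exact diameter, so does $Q$ of order $\kappa^3\sqrt T\ln T$, if this is smaller. Apart from the Oracle, each round costs $O(d)$ operations.

The fourth term of the minimax rate is known. Online Frank--Wolfe has regret $O(LDM^{3/4})$ over $M$ rounds with one call per round \cite{HK12,Haz16}. Running it on the summed gains of $M=\min\{Q,T\}$ nearly equal blocks gives $O(LDTQ^{-1/4})$. For $Q<8$, the trivial bound $LDT$ already has the claimed order.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:upper}]
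The gain of the base learner in block $k$ is exactly $\ip{p_k}{W_{k+1}-W_k}$, and $p_k$ tracks $\nabla\Phi(W_k)$. Its regret is therefore of order $A+T/A+\sum_k\lambda(a_k)\|P_k\|^2$, where $P_k$ is the sum of the gains in the block. The excess of $\|P_k\|^2$ over $\sum_t\|g_t\|^2$ equals $2b_k(a_{k+1}-a_k)/r$. The total excess is thus a Riemann sum for $\frac{2h}r\int\lambda(a)m(a)\,da$, and three estimates of this integral give the three terms of $U$. The scales $\ell_j$ grow geometrically, so summing over epochs loses only a constant factor in \eqref{eq:upper}.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $1\le Q\le2T$, $d\ge8Q$ and $\kappa\ge1/2$. For every deterministic learner, there are an admissible set and a fixed sequence of $L$-Lipschitz linear losses on which
\[
\Reg_T\gtrsim LD\Big(\sqrt T+T\min\big\{\kappa Q^{-3/4},\ \kappa^{2/3}Q^{-2/3},\ \kappa^{1/4}Q^{-1/2},\ Q^{-1/4}\big\}\Big).
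\]
\end{theorem}

The learner may schedule its calls freely, query any direction, and play outside the convex hull of the answers, as our algorithm does. All four terms of the minimum come from one construction.

\begin{proposition}\label{prop:lower}
Let $1\le Q\le2T$, $N=4Q$, $d\ge2N$ and $c_0=10^{-5}$. Suppose that an integer $n\ge1$ and a real $\varrho$ satisfy
\begin{equation}\label{eq:cond}
n^2\le c_0\varrho,\qquad n^3N\le c_0^2\varrho^4,\qquad n^2\le N .
\end{equation}
Then every deterministic learner for the parameters $(L,D,\rho)=(2,4,\varrho)$ has $\Reg_T\ge\frac T5\sqrt{n/N}$ on some admissible set and some fixed sequence of linear losses.
\end{proposition}

The comparator is close to the end of a walk with $N$ orthogonal steps. Each call exposes one new coordinate of the walk, but the answer has a negative entry there. That entry cancels the answer's gain along an average of roughly the last $n$ coordinates. Strong convexity forces all later points to lie a definite distance behind each supporting hyperplane. We create this margin by moving the unexposed part of the set after each query. All moves lie in the negative orthant, so they never enlarge the entry needed for cancellation.

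\section{Discussion}\label{sec:disc}
With one call per round, a deterministic learner matches projected gradient descent precisely when $\kappa=O(T^{1/4})$, and curvature keeps improving on the general rate until $\kappa$ is of order $T$. The two budgets $\kappa^{4/3}T^{2/3}$ and $\kappa^3\sqrt T\ln T$ are consistent, because the sets that force the first have diameter of order $\rho Q^{-1/4}$, which shrinks as $Q$ grows. We do not claim that \eqref{eq:fixed} is tight.

Theorem~\ref{thm:lower} concerns deterministic learners in dimension at least $8Q$. It leaves open whether randomization helps, and what happens in low dimension or with many calls per round. Our bounds are in terms of $L^2T$, whereas \cite{Mha22} also adapts to $\sum_t\|g_t\|^2$.

\appendix
\section{Proofs}\label{app}
We repeatedly use $\|\hat y-\hat y'\|\le2\|y-y'\|/\|y\|$ for nonzero $y,y'$.

\subsection{Proof of Lemma~\ref{lem:geom}}
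Let $v$ be a maximizer and $u\in\K$. For $\theta\in(0,1)$, the point $v+\theta(u-v)+\theta(1-\theta)\|u-v\|^2\hat y/(2\rho)$ lies in $\K$. Comparing its value with that of $v$ and letting $\theta\to0$ gives $\ip{\hat y}{v-u}\ge\|v-u\|^2/(2\rho)$. This is the claimed inclusion. It implies uniqueness, and hence differentiability of $\sigma_\K$ at $y$. Adding the inequalities for $(y,u=v(y'))$ and $(y',u=v(y))$ and applying Cauchy--Schwarz gives the last claim.\qed

\subsection{Proof of Lemma~\ref{lem:pot}}
The function $\psi$ is convex and $C^1$, with $\psi\ge4A$, $0\le\psi'\le1$, and $\psi''\le1/\psi$ away from $0$. Also $0\le\sigma_\K(y)\le\|y\|$.

(i) As a maximum of convex functions, $\phi$ is convex. The maximum is attained at $\theta=\min\{1,\sigma_\K(y)/\psi(a)\}$, and
\[
\nabla\phi(y,a)=\big(\theta v(y),\ \tfrac12(1-\theta^2)\psi'(a)\big).
\]
At $y=0$ the first component is $0$, since $\phi=\psi/2+\sigma_\K^2/(2\psi)$ nearby. The gradient lies in $\widehat\K$ because $\theta+\frac12(1-\theta^2)\le1$. One call gives both $v(y)$ and $\sigma_\K(y)=\ip y{v(y)}$.

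(ii) We use the standard properties of a Moreau envelope. The function $\Phi$ is convex, its gradient is the minimizer $p^*=\nabla\phi(W-Ap^*)$, this gradient is $1/A$-Lipschitz, and the proximal map $W\mapsto W-A\nabla\Phi(W)$ is nonexpansive. By (i), $\phi$ is $1$-Lipschitz, so $\Phi(W)\ge\phi(W)-A/2\ge\sigma_\K(G)-A/2$. The claims at the origin follow from $\phi(0)=2A$ and $\nabla\phi(0)=0$.

(iii) On $\B(W,2A)$ we have $\psi\ge\psi_0:=\psi(a)/2$. Take two points $(y_1,a_1),(y_2,a_2)$ of this ball at distance $\varepsilon$, with maximizers $\theta_1,\theta_2$. On $\{s\ge0,\ t\ge\psi_0\}$, the function $\min\{1,s/t\}$ is $1/\psi_0$-Lipschitz in each variable. Hence $|\theta_1-\theta_2|\le\sqrt2\,\varepsilon/\psi_0$. For $y_1,y_2\ne0$, Lemma~\ref{lem:geom} gives
\[
\theta_1\|v(y_1)-v(y_2)\|\le\frac{\|y_1\|}{\psi_0}\cdot\frac{2\chi\varepsilon}{\|y_1\|}.
\]
So the first component of $\nabla\phi$ changes by at most $(2\chi+\sqrt2)\varepsilon/\psi_0$. This also holds if some $y_i=0$, since then $\theta_i=0$. The second component changes by at most $(\sqrt2+\frac12)\varepsilon/\psi_0$. The sum is at most $6\chi\varepsilon/\psi_0=\beta(a)\varepsilon$.

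Finally, the proximal map is nonexpansive and sends $\B(W,A)$ into $\B(W,2A)$, and $\nabla\Phi$ is its composition with $\nabla\phi$. So $\nabla\Phi$ is $\beta(a)$-Lipschitz on $\B(W,A)$.\qed

\subsection{Proof of Lemma~\ref{lem:solve}}
All iterates are convex combinations of $p$ and gradients of $\phi$, so they lie in $\widehat\K$. Let $F_0(w)=\phi(W-Aw)/A$ and $F=F_0+\frac12\|\cdot\|^2$. By Lemma~\ref{lem:pot}, $F_0$ is convex and is $\Lambda$-smooth on the unit ball, and $p^*=\nabla\Phi(W)$ minimizes $F$. The point $z_i$ minimizes
\[
J_i(z)=F_0(y_i)+\ip{\nabla F_0(y_i)}{z-y_i}+\tfrac12\|z\|^2+\tfrac{\Lambda\alpha_i}2\|z-z_{i-1}\|^2 .
\]
Since $w_i-y_i=\alpha_i(z_i-z_{i-1})$, smoothness and convexity give $F(w_i)\le(1-\alpha_i)F(w_{i-1})+\alpha_iJ_i(z_i)$. Strong convexity of $J_i$ and convexity of $F_0$ give
\[
J_i(z_i)\le F(p^*)+\tfrac{\Lambda\alpha_i}2\big(\|p^*-z_{i-1}\|^2-\|p^*-z_i\|^2\big).
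\]
Combine the two, subtract $F(p^*)$, and divide by $\alpha_i^2$. Since $\alpha_1=1$ and $(1-\alpha_i)/\alpha_i^2\le1/\alpha_{i-1}^2$, the inequalities telescope to
\[
\tfrac12\|w_n-p^*\|^2\le F(w_n)-F(p^*)\le\tfrac{\Lambda\alpha_n^2}2\|p-p^*\|^2 .
\]
As $n+1\ge8\sqrt\Lambda$, we have $\Lambda\alpha_n^2\le1/16$.\qed

\subsection{Proof of Proposition~\ref{prop:base}}
If $q<\sqrt\chi$, each of the three terms of $U(\chi)$ is at least $hq=T$, and playing $0$ has regret at most $T$. So assume $q\ge\sqrt\chi$. Then each term is at least $h\sqrt\chi$, and $A\ge28h\sqrt\chi$. Since $A\beta\le3\chi$, we get $b_k\le14h\sqrt\chi\le A/2$.

Block $k$ has at most $b_k$ rounds, so $\|P\|\le b_k$ throughout it. Thus $x_t\in\B(\bar x_k,rs_k)\subseteq\K$.

Stop after round $T'$, and let $M$ be the number of blocks, the last of which may be incomplete. Let $\Delta_k=(P_k,\delta_k)$ be the final value of $(P,\delta)$ in block $k$, and put $W_{M+1}=W_M+\Delta_M$. Let $V_k$ be the sum of $\|g_t\|^2$ over the block. The learner gains exactly $\ip{p_k}{\Delta_k}$ in the block, and expanding $\|P_k\|^2$ gives
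\begin{equation}\label{eq:delta}
\delta_k=\frac r{2b_k}\big(\|P_k\|^2-V_k\big).
\end{equation}
Both $\|P_k\|$ and $\sqrt{V_k}$ are at most $b_k$, so $|\delta_k|\le\frac r2\max\{\|P_k\|,\sqrt{V_k}\}$. Consequently
\begin{equation}\label{eq:small}
|\delta_k|\le A/48,\qquad\|\Delta_k\|\le A,\qquad\|\Delta_k\|^2\le2(\|P_k\|^2+V_k).
\end{equation}
In particular, $|\psi(a)/\psi(a_k)-1|\le1/192$ for all $a$ between $a_k$ and $a_{k+1}$. Write $\lambda_k=\lambda(a_k)$ and $\pi(a)=h\lambda(a)m(a)$, so that $\pi(a_k)=\lambda_kb_k$. It follows that $\lambda_{k+1}\ge\lambda_k/2$, and that $|\pi(a)-\pi(a_k)|\le\pi(a_k)/2$ for these $a$.

\paragraph{Tracking the gradient.}
Let $\varepsilon_k=\|p_k-\nabla\Phi(W_k)\|$ and $S=\sum_k\lambda_k\|\Delta_k\|^2$. Lemmas~\ref{lem:pot} and~\ref{lem:solve} give $\varepsilon_1=0$ and $\varepsilon_{k+1}\le\varepsilon_k/4+\lambda_k\|\Delta_k\|$ for $k<M$. Hence
\[
\frac{\varepsilon_{k+1}^2}{\lambda_{k+1}}\le\frac{\varepsilon_k^2}{4\lambda_k}+4\lambda_k\|\Delta_k\|^2,
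\qquad\text{and so}\qquad \sum_{k\le M}\frac{\varepsilon_k^2}{\lambda_k}\le\frac{16}3S .
\]
By Lemma~\ref{lem:pot}(iii),
\[
\Phi(W_{k+1})-\Phi(W_k)\le\ip{p_k}{\Delta_k}+\varepsilon_k\|\Delta_k\|+\tfrac12\lambda_k\|\Delta_k\|^2 .
\]
Summing, and using Cauchy--Schwarz and Lemma~\ref{lem:pot}(ii), we obtain
\begin{equation}\label{eq:regS}
\Reg_{T'}=\sigma_\K(G_{M+1})-\sum_k\ip{p_k}{\Delta_k}\le\tfrac52A+3S .
\end{equation}

\paragraph{Bounding the movement.}
By \eqref{eq:delta} and the slow variation of $\pi$, with oriented integrals,
\begin{align*}
\lambda_k(\|P_k\|^2-V_k)=\frac2r\pi(a_k)\delta_k
&\le\frac2r\int_{a_k}^{a_{k+1}}\pi(a)\,da+\frac1r\pi(a_k)|\delta_k|\\
&\le\frac2r\int_{a_k}^{a_{k+1}}\pi(a)\,da+\frac{\lambda_k}2(\|P_k\|^2+V_k).
\end{align*}
The integrals telescope. We have $\pi>0$, $a_1=0$, $a_{M+1}\le rT$ and $\sum_k\lambda_kV_k\le T/A$. Setting $I=\frac1r\int_0^{rT}\pi(a)\,da$, we get $\sum_k\lambda_k\|P_k\|^2\le3T/A+4I$. With \eqref{eq:small} and \eqref{eq:regS}, this gives
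\[
\Reg_{T'}\lesssim A+T/A+I .
\]

\paragraph{Evaluating the integral.}
Treating the cases $A\beta\le1$ and $A\beta\ge1$ separately shows that $\pi\le8h\min\{\beta,\sqrt{\beta/A}\}$. Since $\psi(a)\ge\max\{A,a\}$, for $a>0$ we have
\[
\pi(a)\lesssim h\min\Big\{\frac{\sqrt\chi}A,\ \sqrt{\frac\chi{Aa}},\ \frac\chi a\Big\}.
\]
We integrate in three ways: with the first bound, with the second, and with the second on $(0,\chi A]$ and the third beyond. As $1/r=12\chi$, this yields
\[
I\lesssim h\min\Big\{\frac{T\sqrt\chi}A,\ \ \chi\sqrt{\frac TA},\ \ \chi^2\Big(1+\ln_+\frac T{A\chi^2}\Big)\Big\}.
\]
Suppose that the $i$-th term attains the minimum in the definition of $U(\chi)$. Substituting $A\ge U(\chi)$ and $T=hq$ into the $i$-th term above gives $I\lesssim U(\chi)$. Finally, $A+T/A\lesssim\sqrt T+U(\chi)$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
The algorithm does not use $D$, and the right side of \eqref{eq:upper} is nondecreasing in $D$ for fixed $\rho$. We may therefore take $D$ to be the exact diameter.

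\paragraph{Oracle calls.}
We have $2\le h\le6T/Q$ and $q=T/h\le Q$. After round $2$, calls occur only in the first and last round of a period, at most one in each. Their total number is at most $2+2\lceil T/h\rceil\le4+Q/2\le Q$.

\paragraph{One epoch.}
Since $\ell_j\le D\le2\rho$, the set $\C_j$ is $6\rho$-convex. By Definition~\ref{def}, it contains $\B(c_j,\ell_j^2/(8\rho))$. Thus $\K$ satisfies \eqref{eq:norm} with $\chi=2\rho/\ell_j$. A maximizer over $\C$ that lies in $\B(c_j,3\ell_j)$ is also the maximizer over $\C_j$. So the base learner only ever uses correct answers, and all plays are feasible.

Remove the last period of the epoch, and let $G$ be the sum of the remaining gains. Either $G=0$, or $G$ was queried and $v(G)\in\C_j$. In both cases $\sigma_\C(G)=\sigma_{\C_j}(G)$. Hence, by Proposition~\ref{prop:base}, the regret against all of $\C$ on these rounds is $\lesssim L\ell_j(\sqrt T+U(2\rho/\ell_j))$. The removed period costs at most $LDh$.

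\paragraph{Summing over epochs.}
The set $\C$ contains a ball of radius $D^2/(8\rho)$, so $\ell_1\ge D^2/(4\rho)$. Also $\ell_{j+1}\ge\frac52\ell_j$ and $\ell_j\le D$. There are thus $O(\ln(8\kappa))$ epochs, and $\sum_j\ell_j\le2D$. Including the first two rounds,
\[
\Reg_T\lesssim LD\sqrt T+LDh\ln(8\kappa)+Lh\sum_j\min\{B_1(\ell_j),B_2(\ell_j),B_3(\ell_j)\},
\]
where
\[
B_1(\ell)=\rho^{1/4}\ell^{3/4}Q^{1/2},\quad B_2(\ell)=\rho^{2/3}\ell^{1/3}Q^{1/3},\quad B_3(\ell)=\frac{\rho^2}\ell\Big(1+\ln_+\frac{Q\ell^4}{\rho^4}\Big).
\]
We bound the sum in four ways, each time by a geometric series.
\begin{itemize}
\item Using $B_1$ throughout gives $O(D\kappa^{1/4}Q^{1/2})$.
\item Using $B_2$ throughout gives $O(D\kappa^{2/3}Q^{1/3})$.
\item Write $\ell=x\rho Q^{-1/4}$. Then $B_2=\rho Q^{1/4}x^{1/3}$ and $B_3=\rho Q^{1/4}(1+4\ln_+x)/x$. Using $B_2$ for $x\le1$, and $B_3\lesssim\rho Q^{1/4}x^{-1/2}$ for $x>1$, gives $O(D\kappa Q^{1/4})$.
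\item Using $B_3$ throughout gives $O(\rho^2\ell_1^{-1}\ln Q)=O(D\kappa^3\ln Q)$.
\end{itemize}
Each of these absorbs $D\ln(8\kappa)$, because $\kappa\ge1/2$. Since $h\le6T/Q$, both \eqref{eq:upper} and \eqref{eq:fixed} follow.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}
The notation of this subsection is independent of \S\ref{sec:blocks}. By \eqref{eq:cond}, $\varrho\ge10^5$. For a nonempty compact $S\subseteq\B(2)$, let $H(S)$ be the intersection of all balls of radius $\varrho$ that contain $S$. This set is $\varrho$-convex. It lies in every ball of radius \emph{at most} $\varrho$ that contains $S$, and in particular in $\B(2)$.

\begin{lemma}\label{lem:hull}
Let $\|y\|=1$, and let $c$ minimize $\ip yc$ subject to $S\subseteq\B(c,\varrho)$. Then $c+\varrho y\in H(S)$. Moreover, $c=\bar x-ty$ for some $t>0$ and some convex combination $\bar x$ of points of $S$ at distance exactly $\varrho$ from $c$.
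\end{lemma}
\begin{proof}
The feasible centers form the $\varrho$-convex set $\bigcap_{x\in S}\B(x,\varrho)$. By Lemma~\ref{lem:geom} in the direction $-y$, every feasible center is within distance $\varrho$ of $c+\varrho y$. This is the first claim. The second is the KKT condition for the convex constraint $\max_{x\in S}\|c-x\|^2\le\varrho^2$. This constraint holds strictly at $0$, and its multiplier is positive because $y\ne0$.
\end{proof}

Put $\nu=n/\sqrt N\le1$, $\epsilon=\sqrt{n/N}\le1$ and $\omega=1-1/n$, with $0^0=1$. Conditions \eqref{eq:cond} imply
\begin{equation}\label{eq:cons}
\sqrt n/\varrho^2\le c_0\nu,\qquad n^2/\varrho^2\le c_0\epsilon,\qquad\nu^2/\varrho\le c_0\epsilon .
\end{equation}

\paragraph{Queries and coordinates.}
The adversary inserts arbitrary dummy queries: $n$ at the start, one after every $\lceil T/Q\rceil$ rounds while rounds remain, and enough at the end to bring the total to $N$. Let $k_t$ be the number of queries made before $x_t$ is played. Since $n\le2Q$, we have $n\le k_t\le N-1$. Each value of $k_t$ occurs in at most $\lceil T/Q\rceil\le12T/N$ rounds.

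Let $y_k$ be the $k$-th query, scaled to unit length. We choose orthonormal vectors $e_1',e_1,\dots,e_N',e_N$ as the queries arrive. On receiving $y_k$, we choose $e_k'$ so that
\[
y_k\in E_k:=\mathrm{span}(e_1',e_1,\dots,e_{k-1}',e_{k-1},e_k'),
\]
and then any unit vector $e_k\perp E_k$. Let $\Pi_k$ be the orthogonal projection onto $E_k$. The next definitions are made in the coordinates of these $2N$ vectors. Set
\[
u^0=\frac1{2\sqrt N}\sum_{l=1}^Ne_l,\qquad w_k=\sum_{l<k}\omega^{k-l}e_l\in E_k .
\]
Then $\|w_k\|\le\|w_k+e_k\|\le\sqrt n$ and $\ip{w_k}{u^0}\le\nu/2$. For $j\ge k$ we have $\Pi_kw_j=\omega^{j-k}w_k$.

\paragraph{The moves.}
Define linear maps $M_k$, and sets $\mathcal A_k$ in the negative orthant, by
\[
M_ky=\frac{100}\varrho\Big(\nu^2y+\frac{\ip{w_k}y}{\varrho^2}w_k\Big),\qquad
\mathcal A_k=\{-(M_ky)_+:\|y\|\le1\}.
\]
Let $d_k=M_ky_k\in E_k$ and $\Gamma_k=\nu^2+\ip{w_k}{y_k}^2/\varrho^2$. By $1/\varrho\le c_0$ and the first bound in \eqref{eq:cons},
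\begin{equation}\label{eq:d}
\ip{y_k}{d_k}=100\,\Gamma_k/\varrho,\qquad
\|d_k\|\le100c_0\big(\nu^2+\nu|\ip{w_k}{y_k}|/\varrho\big)\le200c_0\Gamma_k .
\end{equation}
Using Minkowski sums, let
\[
Z_k=u^0-\sum_{i<k}(d_i)_++\sum_{i=k}^N\mathcal A_i .
\]
The set $\mathcal A_k$ contains both $-(d_k)_+$ and $-(-d_k)_+=-(d_k)_++d_k$. Therefore
\begin{equation}\label{eq:nest}
Z_j\subseteq Z_k\quad\text{and}\quad Z_j+d_k\subseteq Z_k\qquad\text{for all }j>k .
\end{equation}
An element of $\mathcal A_i$ is bounded in absolute value, coordinatewise, by $\frac{100}\varrho(\nu^2|y|+\sqrt n\,w_i/\varrho^2)$ for some $\|y\|\le1$. Also $\|\sum_iw_i\|\le n\sqrt N$. So every point of $Z_k$ has the form $u^0+s$ with
\begin{equation}\label{eq:s}
s\le0,\qquad\|s\|\le\frac{100}\varrho\Big(N\nu^2+\frac{n^{3/2}\sqrt N}{\varrho^2}\Big)\le\frac{200n^2}\varrho\le200c_0 .
\end{equation}
In particular, each $p\in\Pi_kZ_k$ has $\|p\|\le1$ and $\ip{w_k}p\le\nu/2$.

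\paragraph{The sets and the answers.}
Let $b(p)=2(1-\|p\|^2)/\varrho$, and define
\[
\V_k=\big\{p+z-\ip{w_k}{p+z}_+\,e_k:\ p\in\Pi_kZ_k,\ z\in E_k,\ \|z\|\le b(p)\big\}.
\]
Here $\ip{w_k}{p+z}_+\le\nu/2+2\sqrt n/\varrho$, so $\V_k$ is a compact subset of $\B(2)$. It is determined as soon as $e_k$ has been chosen. Let $S_k=\{0\}\cup\V_1\cup\dots\cup\V_k$ and $H_k=H(S_k)$. Each $H_k$ is admissible. Let $c_k$ be the center given by Lemma~\ref{lem:hull} for $(S_k,y_k)$. The adversary answers query $k$ with $c_k+\varrho y_k\in H_k$.

\begin{lemma}[Consistency]\label{lem:cons}
For all $j>k$, we have $\V_j\subseteq\B(c_k,\varrho)$.
\end{lemma}
\begin{proof}
Drop the index $k$ from $c_k,y_k,d_k,\Gamma_k$. By Lemma~\ref{lem:hull}, $c=c'-\zeta e_k$ with $c'\in E_k$ and $\zeta\ge0$, and $\|c'+\varrho y\|\le\|c+\varrho y\|\le2$. So if $\|p\|\le1$ and $m$ is either $p-c$ or $p-c'$, then $\|m-\varrho y\|\le3$. This gives
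\begin{equation}\label{eq:m}
\|m\|\ge\varrho/2,\qquad\|\hat m-y\|\le6/\varrho .
\end{equation}

\emph{Step 1: the cost of the negative entry.} Let $j\ge k$, $p\in\Pi_jZ_j$ and $\|z\|\le b=b(p)$, and let $m$ satisfy \eqref{eq:m}. We claim that
\begin{equation}\label{eq:key}
\|m+z\|^2+2\ip{w_j}{p+z}_+^2\le(\|m\|+b)^2+20\Gamma .
\end{equation}
Write $z=by+b(\hat m-y)+(z-b\hat m)$. Since $y\in E_k$, we have $|\ip{w_j}y|\le|\ip{w_k}y|$. With $b\le2/\varrho$ and \eqref{eq:cons}, this yields
\[
\ip{w_j}{p+z}\le\frac\nu2+\frac{2|\ip{w_k}y|}\varrho+\frac{12\sqrt n}{\varrho^2}+\sqrt n\|z-b\hat m\|\le\sqrt{5\Gamma}+\sqrt n\|z-b\hat m\| .
\]
Let $\tau=b-\ip z{\hat m}\ge0$. Then $\|z-b\hat m\|^2\le2b\tau$, so $2\ip{w_j}{p+z}_+^2\le20\Gamma+8nb\tau$. On the other hand, $\|m+z\|^2\le(\|m\|+b)^2-2\|m\|\tau$. Since $8nb\le\varrho\le2\|m\|$, adding the two bounds proves \eqref{eq:key}.

\emph{Step 2: the position of the center.} For $p\in\Pi_kZ_k$, take $z$ of length $b(p)$ in the direction $p-c'$. The corresponding point of $\V_k$ lies in $\B(c,\varrho)$. Projecting onto $E_k$ gives
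\begin{equation}\label{eq:inside}
\|p-c'\|+b(p)\le\varrho\qquad\text{for all }p\in\Pi_kZ_k .
\end{equation}
Suppose $\zeta>0$. The points of $S_k\setminus\V_k$ lie in $E_k$, so Lemma~\ref{lem:hull} provides a point $p+z-\xi e_k\in\V_k$ at distance $\varrho$ from $c$ with $\xi\ge\zeta$. By \eqref{eq:key} and \eqref{eq:inside},
\[
\varrho^2+\zeta^2=\|p-c'+z\|^2+(\xi-\zeta)^2+\zeta^2\le\|p-c'+z\|^2+2\xi^2\le\varrho^2+20\Gamma .
\]
Thus $\zeta^2\le20\Gamma$ in every case.

\emph{Step 3: the margin.} Let $j>k$ and $p\in\Pi_jZ_j$. Write $p'=\Pi_kp$ and $p''=p-p'$. Then $\|p-c\|^2=\|p'-c'\|^2+\|p''+\zeta e_k\|^2$, so \eqref{eq:m} gives
\[
\|p-c\|\le\|p'-c'\|+2(\|p''\|^2+\zeta^2)/\varrho .
\]
As $b(p)=b(p')-2\|p''\|^2/\varrho$, we obtain
\[
\|p-c\|+b(p)\le\|p'-c'\|+b(p')+40\Gamma/\varrho .
\]
By \eqref{eq:nest}, $p'+d\in\Pi_kZ_k$, so \eqref{eq:inside} applies to this point. Convexity of the norm and \eqref{eq:m} give $\|p'+d-c'\|\ge\|p'-c'\|+\ip yd-6\|d\|/\varrho$. The function $b$ is $4/\varrho$-Lipschitz on the unit ball. Hence, by \eqref{eq:d},
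\[
\varrho\ge\|p'-c'\|+b(p')+\ip yd-10\|d\|/\varrho\ge\|p'-c'\|+b(p')+99\Gamma/\varrho .
\]
It follows that $\|p-c\|+b(p)\le\varrho-59\Gamma/\varrho$, and so $(\|p-c\|+b(p))^2\le\varrho^2-59\Gamma$.

Finally, let $x=p+z-\xi e_j\in\V_j$. Since $p+z-c\in E_j$, inequality \eqref{eq:key} gives
\[
\|x-c\|^2=\|p-c+z\|^2+\xi^2\le\varrho^2-39\Gamma.\qedhere
\]
\end{proof}

For $j\ge k$, Lemma~\ref{lem:cons} gives $c_k+\varrho y_k\in H_j\subseteq\B(c_k,\varrho)$. So the first $j$ answers are exactly those of the LOO of $H_j$. The learner must be feasible on every admissible set, and therefore $x_t\in H_{k_t}$. We take $\C=H_N$. Because the learner is deterministic, running it on this fixed set, with the gains below fixed in advance, reproduces the same interaction.

\paragraph{The gains.}
Let $\gamma_k=(w_k+e_k)/\sqrt n$ and $u_k=\frac1{2\sqrt N}\sum_{l\le k}e_l$. In a round with $k_t=k$, the gain vector is
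\[
g_t=\gamma_k+2u_k/\varrho,\qquad\text{so that }\|g_t\|\le2 .
\]
For $i\le k$ and $x=p+z-\xi e_i\in\V_i$, we have $\sqrt n\ip{\gamma_k}x=\omega^{k-i}(\ip{w_i}{p+z}-\xi)\le0$. By \eqref{eq:s},
\[
\|x\|^2\le\Big(\|u_k\|+\frac{202n^2}\varrho\Big)^2+\Big(\frac\nu2+\frac{2\sqrt n}\varrho\Big)^2\le\|u_k\|^2+\Delta,
\qquad\Delta:=\frac{405n^2}\varrho+\nu^2 .
\]
Thus $S_k$ lies in $\{x:\varrho\ip{\gamma_k}x+\|x\|^2\le\|u_k\|^2+\Delta\}$. This set is a ball of squared radius at most $\varrho^2/4+1/4+\Delta\le\varrho^2$, so it contains $H_k$, and hence $x_t$. Using $\|x_t\|^2\ge2\ip{u_k}{x_t}-\|u_k\|^2$, we get
\[
\ip{g_t}{x_t}\le(2\|u_k\|^2+\Delta)/\varrho .
\]
Since $k\ge n$, we have $\ip{\gamma_k}{u^0}=\frac\epsilon2(1-\omega^k)\ge\epsilon/4$. Also $\ip{u_k}{u^0}=\|u_k\|^2$. By \eqref{eq:cons},
\begin{equation}\label{eq:gap}
\ip{g_t}{u^0-x_t}\ge\epsilon/4-\Delta/\varrho\ge(\tfrac14-406c_0)\epsilon .
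\end{equation}

\paragraph{The comparator.}
Pick $u^0+s\in Z_N$, and let $u\in\V_N\subseteq\C$ be the point given by $p=\Pi_N(u^0+s)$ and $z=0$. All gains lie in $E_N$, so $\ip{g_t}u=\ip{g_t}{u^0+s}$. The vectors $\gamma_k$ are nonnegative, $\|\sum_k\gamma_k\|\le\sqrt{nN}$, and each is used at most $12T/N$ times. Hence $\|\sum_tg_t\|\le T(12\epsilon+1/\varrho)$. By \eqref{eq:s} and \eqref{eq:cons}, $|\sum_t\ip{g_t}s|\le2600c_0\epsilon T$. Together with \eqref{eq:gap}, this gives
\[
\Reg_T\ge(\tfrac14-3006c_0)\,\epsilon T\ge\epsilon T/5 .
\]
This proves the proposition.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
The term $LD\sqrt T$ is classical \cite{ABRT08}. On the admissible set $\B(D/2)$, choose $g_t$ of norm $L$ orthogonal to $x_t$ and to $\sum_{s<t}g_s$. The regret is then $LD\sqrt T/2$.

For the other term, let $N=4Q$ and
\[
\varrho=\max\{4\kappa,\ N^{1/4}/c_0\},\qquad
n=\Big\lfloor\min\big\{(c_0\varrho)^{1/2},\ (c_0^2\varrho^4/N)^{1/3},\ N^{1/2}\big\}\Big\rfloor .
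\]
Then $n\ge1$ and \eqref{eq:cond} holds. Scale lengths in Proposition~\ref{prop:lower} by $\rho/\varrho\le D/4$, and gains by $L/2$. The scaled sets are $\rho$-convex and have diameter at most $D$. So the proposition applies to the given learner, and
\[
\Reg_T\ge\frac{L\rho T}{10\varrho}\sqrt{\frac nN}.
\]
If $\varrho=4\kappa$, this is $\gtrsim LDT\min\{\kappa^{1/4}Q^{-1/2},\kappa^{2/3}Q^{-2/3},Q^{-1/4}\}$. Otherwise $\varrho=N^{1/4}/c_0$, and since $n\ge1$ it is $\gtrsim LDT\kappa Q^{-3/4}$. The larger of this lower bound and $LD\sqrt T/2$ is at least half their sum, which proves the theorem.\qed

\end{document}
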